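# Asymptotic Optimality of Modular Networks: The Exact Error Constant of Shallow Perceptron and ReLU Networks for Smooth Non-Linearities

Claude

*Autonomous unpublished manuscript*

**Abstract:** *The paper concerns the smallest root mean square error with which one hidden layer of $n$ neurons can reproduce a given non-linearity of $d\ge2$ inputs. The activation is $t_+^{r-1}$ (the perceptron for $r=1$, the ReLU for $r=2$), and all weights are unrestricted. The input is assumed to have a continuous positive density on the closure of a bounded convex domain, and the non-linearity to have Sobolev smoothness greater than $r+(r+\frac12)d$. It is shown that $n^r$ times the error has a limit, and the limit is identified. It is given by a variational formula over decompositions of the non-linearity into modules, which are one-dimensional elements driven by a ratio of two affine functions of the input. Parallel connections of such modules come asymptotically arbitrarily close to the best networks of the same size. Conversely, unless the non-linearity is a polynomial of degree below $r$, every limiting distribution of the neurons of asymptotically optimal networks is carried by countably many curves of hyperplanes, tangent almost everywhere to modules. An asymptotically exact complexity selection rule and two examples are given.*

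**Keywords:** Modular networks, Non-linearity recovering, Exact asymptotic constant, Perceptron, ReLU, Rectifiability.

## 1. INTRODUCTION

The designer of a network for recovering a non-linear characteristic has to decide how many neurons to use and how to arrange them. For a scalar input, Hasiewicz (2000) proposed a parallel connection of perceptron modules, each acting on a pre-scaled and shifted copy of the input. He derived complexity selection rules from upper bounds on the error, and observed that extra smoothness of the characteristic does not improve the order of accuracy. He also suggested studying modules of unequal resolution.

Once the order of accuracy has saturated, architectures differ in the constant. Two questions then arise for characteristics with several inputs. What is the best constant for a given non-linearity? How much is lost by building the network from modules instead of placing every neuron freely?

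Earlier results on the accuracy of networks with one hidden layer fall into three groups:

1. Orders of approximation on variation spaces (Barron, 1993; Siegel and Xu, 2024; Siegel, 2023);
2. Orders of approximation on smoothness classes (Petrushev, 1998; Siegel and Xu, 2022; Mao *et al.*, 2024; Mao and Xu, 2025; Wang, 2026);
3. Exact constants for one input, from quantization and spline theory (Panter and Dite, 1951; Barrow and Smith, 1978).

The first two groups determine errors up to constant or logarithmic factors. In particular, Siegel and Xu (2022) obtained the order $n^{-r}$ for very smooth functions, while Mao and Xu (2025) showed that antipodally quasi-uniform hidden layers on the sphere saturate at a slower order. The third group gives both the constant and the optimal distribution of the thresholds, but it depends on the ordering of the real line. With several inputs the hyperplanes of the neurons cross, a function has many representations, and very large weights may cancel. To our knowledge, even the existence of an asymptotic constant has not been established there.

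In this paper we prove that, for a sufficiently smooth non-linearity $R$ and a continuous positive input density on a bounded convex domain, the least error $E_n(R)$ of a network with $n$ neurons satisfies

$$\lim_{n\to\infty}n^rE_n(R)=K_r\,\Lambda(R)^{r+1/2}.$$

Here $K_1=1/\sqrt{12}$, $K_2=1/\sqrt{720}$, and $\Lambda(R)$ is the infimum of the total cost of the decompositions of $R$ into modules. The cost of a module is an explicit one-dimensional integral. We also show that only those neurons which line up along modules in the limit contribute to accuracy of this order.

The difficult part is the lower bound. We regard a network as a measure on the space of hyperplanes, as in Ongie *et al.* (2020), and separate the errors of different neurons by the defect measures of Tartar (1990) and Gérard (1991). The Besicovitch–Federer projection theorem then forces the useful neurons onto curves. Modules are recovered by a blow-up argument with a Fourier support constraint, in the spirit of De Philippis and Rindler (2016), and by sampling of the kind used in tomography (Natterer, 1986).

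Section 2 formulates the problem and Section 3 collects the one-dimensional facts. Modular networks are constructed in Section 4. Section 5 contains the main theorems. Complexity selection and examples are the subjects of Sections 6 and 7, and Section 8 summarizes. Two technical proofs are placed in the appendices.

## 2. NON-LINEARITY RECOVERING PROBLEM

A characteristic $R$ is to be recovered from measurements $y_k=R(x_k)+z_k$ by a network of prescribed size. We study the limit on accuracy that the size imposes on every training method, and return to the data in Section 6. We work under three assumptions.

**Assumption 1:** The input takes values in a bounded open convex set $\Omega\subset\mathbb R^d$, $d\ge2$. Its density $f$ is continuous and positive on $\overline\Omega$.

**Assumption 2:** For a fixed integer $r\ge1$ the activation is $\sigma(t)=t_+^{r-1}/(r-1)!$, the unit step if $r=1$. A network of size $n$ is a function

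$$g(x)=\Pi(x)+\sum_{i=1}^n c_i\,\sigma(\theta_i\cdot x-b_i),\qquad |\theta_i|=1,\quad b_i,c_i\in\mathbb R, \tag{2.1}$$

where $\Pi$ belongs to the space $\mathcal P$ of polynomials of degree less than $r$.

**Assumption 3:** $R\in H^s(\Omega)$ for some $s>r+(r+\frac12)d$.

Put $\|v\|^2=\int_\Omega v^2f$, and let $E_n(R)$ be the infimum of $\|R-g\|$ over all networks of size $n$. With $B_{2r}$ the Bernoulli number, write

$$\gamma=\frac{2}{2r+1},\qquad K_r=\left(\frac{|B_{2r}|}{(2r)!}\right)^{1/2}.$$

*Remark 1.* The term $\Pi$ can be realized by a number of neurons that depends only on $d$ and $r$. It therefore has no effect on the limits below.

## 3. THE SPLINE APPROXIMATION

By a spline with $k$ knots we mean a univariate network of size $k$. Let $d_k$ be the distance in $L^2[0,1]$ from $t^r/r!$ to such splines. We use the following special case of the theorem of Barrow and Smith (1978):

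$$k^rd_k\to K_r. \tag{3.1}$$

The constant is attained as follows. Let $\mathsf b(t)=B_r(\{t\})/r!$ be the periodic Bernoulli function, so that $\int_0^1\mathsf b=0$ and $\int_0^1\mathsf b^2=K_r^2$. The function $t^r/r!-h^r\mathsf b(t/h+U)$ is locally a spline with knots in $h(\mathbb Z-U)$. Hence, for $\Phi\in C^r$, Taylor's formula shows that $\Phi-h^r\Phi^{(r)}\mathsf b(\cdot/h+U)$ is within $o(h^r)$ of such a spline on each interval of length $O(h)$. Apply a local, uniformly bounded spline projector (DeVore and Lorentz, 1993, Chapter 5). This gives a spline $G$ with those knots such that

$$\Phi(t)-G(t)=h^r\Phi^{(r)}(t)\,\mathsf b(t/h+U)+o(h^r), \tag{3.2}$$

uniformly in $U$ and on compact sets of $t$.

We also need a lower bound that survives perturbation of the target.

**LEMMA 1.** Let $\varphi$ and $f>0$ be continuous on a compact interval $I$. Let $v_n\in H^r(I)$ and $v_n^{(r)}\to\varphi$ in $L^2(I)$. If $G_n$ are splines with $k_n$ knots and $\limsup k_n/n<\beta$, then

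$$\liminf n^{2r}\int_I(v_n-G_n)^2f\ \ge\ K_r^2\beta^{-2r}\Big(\int_I|\varphi|^\gamma f^{\gamma/2}\Big)^{2r+1}.$$

**PROOF.** Given $\varepsilon>0$, (3.1) and the monotonicity of $d_k$ provide $k_0$ such that $d_k\ge(1-\varepsilon)K_r(k+k_0)^{-r}$ for all $k\ge0$. Divide $I$ into $\lceil cn\rceil$ equal intervals $J$, with $k_J$ interior knots. Take $c$ so small that $\sum_J(k_J+k_0)\le\beta n$ for large $n$. Let $\varphi_J$ be the midpoint value of $\varphi$ and $f_J$ the minimum of $f$ on $J$. By Taylor's formula,

$$\|v_n-G_n\|_{L^2(J)}\ge|\varphi_J|\,|J|^{r+1/2}d_{k_J}-|J|^r\|v_n^{(r)}-\varphi_J\|_{L^2(J)}.$$

The subtracted terms have $\ell^2$ norm $o(n^{-r})$. Hölder's inequality gives

$$\Big(\sum_J|\varphi_J|^\gamma f_J^{\gamma/2}|J|\Big)^{2r+1}\le(\beta n)^{2r}\sum_Jf_J\varphi_J^2|J|^{2r+1}(k_J+k_0)^{-2r}.$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## 4. MODULAR NETWORKS

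### 4.1. Module Architecture

Let $p,q$ be affine functions such that $q>0$ on $\overline\Omega$ and the *input map* $\ell=p/q$ is not constant. Put $J=\ell(\overline\Omega)$. A *module* is a function

$$F=q^{r-1}\Phi(\ell),\qquad\Phi\in C^r(J). \tag{4.1}$$

Since $q^{r-1}\sigma(\ell-\tau)=\sigma(p-\tau q)$, replacing $\Phi$ by a spline with $k$ knots turns $F$ into an ordinary network of size $k$. No division is performed in the network. For $r=1$, constant $q$ and equally spaced knots, we obtain a Haar module acting on a projection of the input.

Let $w$ be the density of the image of $q^{2r-2}f\,dx$ under $\ell$. It is bounded, because $\nabla\ell$ does not vanish on $\overline\Omega$. The *cost* and the *variation* of the module are

$$c(F)=\int_J|\Phi^{(r)}|^\gamma w^{\gamma/2},\qquad V(F)=\big(|J|\max_{\overline\Omega}q\big)^{r-1}\int_J|\Phi^{(r)}|. \tag{4.2}$$

Hölder's inequality gives $c(F)\le V(F)^\gamma$.

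### 4.2. Modular Cost of a Non-Linearity

A *modular expansion* is a uniformly convergent series of modules

$$R=\Pi+\sum_jF_j,\qquad \Pi\in\mathcal P,\qquad S=\sum_jV(F_j)^{1/(r+1)}<\infty.$$

Taking the infimum over all such expansions, define

$$\Lambda(R)=\inf\sum_jc(F_j). \tag{4.3}$$

The functional $\Lambda$ is subadditive, and $\Lambda(aR)=|a|^\gamma\Lambda(R)$.

**LEMMA 2.** A modular expansion of $R$ yields $E_n(R)\le(2r)^rS^{r+1}n^{-r}$, using only the input maps of that expansion. Moreover, for every $v\in H^s(\Omega)$,

$$E_n(v)\le C\|v\|_{H^s}\,n^{-r},\qquad\Lambda(v)\le C\|v\|_{H^s}^\gamma. \tag{4.4}$$

**PROOF.** For one module, cut $J$ at $k$ equally spaced points and at $k$ points that divide $\int|\Phi^{(r)}|$ equally. Taylor polynomials on the pieces approximate $F$ uniformly within $V(F)(k+1)^{-r}$. The resulting piecewise polynomial is an $L^2$ limit of splines with $2rk$ knots. Choose $k_j=\lfloor nV(F_j)^{1/(r+1)}/(2rS)\rfloor$ and add the errors. The modules with $k_j=0$ contribute an element of $\mathcal P$.

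For (4.4), extend $v$ to a periodic $H^s$ function. Each non-constant term of its real Fourier series, with frequency index $m$ and amplitude $a_m$, is a module of variation at most $C|m|^r|a_m|$. Since $(s-r)\gamma>d$, Hölder's inequality gives $S^{r+1}\le C\|v\|_{H^s}$. The bound on $\Lambda$ follows because $\gamma>1/(r+1)$. ∎

### 4.3. Accuracy and Asymptotic Behaviour

**THEOREM 1.** Let Assumptions 1–3 hold and let $\varepsilon>0$. There are networks $g_n$ of size $n$, built on one fixed sequence of input maps, such that

$$\limsup n^r\|R-g_n\|\le K_r\Lambda(R)^{r+1/2}+\varepsilon.$$

All but at most $\varepsilon n$ of their neurons belong to a fixed finite number of modules.

**PROOF.** Take a small $\varepsilon'>0$ and an expansion of cost at most $\Lambda(R)+\varepsilon'$. By Lemma 2, if $j_0$ is large, the sum of the modules with $j>j_0$ can be approximated within $\varepsilon'n^{-r}$ by $\lfloor\varepsilon'n\rfloor$ neurons, for all large $n$.

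For $j\le j_0$ choose positive step functions $m_j$ on $J_j$ with $\sum_j\int m_j=1-2\varepsilon'$. On each step use (3.2) with $h=1/(nm_j)$ and shift $U_j$, where the $U_j$ are independent and uniform on $[0,1]$. Joining the steps costs $O(1)$ further knots and an arbitrarily small error. Thus at most $n$ neurons are used for large $n$.

At each $x$, the leading errors of different modules are independent and have mean zero. The expected squared error of the first $j_0$ modules is therefore

$$K_r^2n^{-2r}\sum_{j\le j_0}\int|\Phi_j^{(r)}|^2w_j\,m_j^{-2r}+o(n^{-2r}).$$

The infimum of this sum over the $m_j$ is $(1-2\varepsilon')^{-2r}\big(\sum_{j\le j_0}c(F_j)\big)^{2r+1}$. It is approached by step approximations to

$$m_j\ \propto\ |\Phi_j^{(r)}|^\gamma w_j^{\gamma/2}. \tag{4.5}$$

Select shifts that do no worse than the expectation, and take $\varepsilon'$ small. ∎

## 5. EFFICIENCY ANALYSIS

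### 5.1. Main Results

Let $\mathbb H$ be the $d$-dimensional manifold of hyperplanes that meet $\Omega$. The $i$-th neuron has the hyperplane $H_i=\{\theta_i\cdot x=b_i\}$. Neurons with $H_i\notin\mathbb H$ are absorbed in $\Pi$. With $[H]$ the unit mass at $H$, the *neuron distribution* of $g_n$ is $\nu_n=n^{-1}\sum_i[H_i]$.

A *pencil* is a family $\{p=\tau q\}$, $\tau\in\mathbb R$, with $p,q$ linearly independent affine functions. Its *axis* is $\{p=q=0\}$, which is empty for parallel hyperplanes. The neurons of a module lie in a pencil whose axis misses $\Omega$.

Call a finite measure on $\mathbb H$ *modular* if:

- it is carried by countably many Lipschitz curves;
- it is absolutely continuous with respect to length $\mathcal H^1$;
- almost everywhere, the axis of the tangent pencil misses $\Omega$.

Let $\beta(\nu)$ be the supremum of the masses of the modular measures dominated by $\nu$.

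**THEOREM 2.** Let Assumptions 1–3 hold. Let $g_n$ be arbitrary networks of size $n$ such that, along a subsequence, $n^r\|R-g_n\|\to\alpha<\infty$ and $\nu_n\to\nu$ vaguely. Then

$$K_r\Lambda(R)^{r+1/2}\le\beta(\nu)^r\,\alpha. \tag{5.1}$$

**THEOREM 3.** Under Assumptions 1–3,

$$\lim_{n\to\infty}n^rE_n(R)=K_r\Lambda(R)^{r+1/2}<\infty. \tag{5.2}$$

If $R\notin\mathcal P$, the limit is positive. In that case, whenever networks $g_n$ of size $n$ satisfy $\|R-g_n\|/E_n(R)\to1$, every vague limit point of $\nu_n$ is a modular probability measure.

**PROOF OF THEOREM 3.** Since $\beta(\nu)\le1$, (5.2) follows from Theorems 1 and 2, (4.4) and vague compactness. If $R\notin\mathcal P$, some directional derivative of order $r$ is continuous and non-zero on a box in $\Omega$. Lemma 1 on the lines in that direction, followed by Fatou's lemma, shows that the limit is positive. For an optimal sequence, (5.1) then forces $\beta(\nu)=1$. ∎

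The rest of this section proves Theorem 2. Until its last paragraph we assume $R\in C^\infty(\overline\Omega)$, and we allow $g_n$ to have up to $2n$ neurons. Subsequences are taken without relabelling.

### 5.2. The Limit Network

Assume $0\in\Omega$, fix $\lambda\in(0,1)$ and put $\Omega'=\lambda\Omega$. Let $\Lambda'$ be the functional (4.3) for the domain $\Omega'$ and the weight $f|_{\Omega'}$. It also satisfies the second bound in (4.4).

For $H_0\in\mathbb H$, take orthonormal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $H_0=\{t=0\}$. For $z=(a,u)\in\mathbb R\times\mathbb R^{d-1}$ put

$$\pi_yz=a+u\cdot y,\qquad H_z=\{t=\pi_yz\}.$$

Pencils are straight lines in the coordinate $z$. By compactness we can choose an open interval $I$ centred at $0$, non-empty open convex sets $D_1\Subset D$ with $I\times D\Subset\Omega$, and a ball $W$ about $z=0$, such that for $z\in\overline W$

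$$\pi_yz\in\tfrac12I\quad(y\in D),\qquad H_z\cap\overline{\Omega'}\subset\mathbb R\times D_1. \tag{5.3}$$

We call $W$ a *chart*.

Let $\omega$ be a compactly supported distribution or a Schwartz function of $z$. Define $A\omega(\cdot,y)$ as the image of $\omega$ under $\pi_y$, and put $T\omega(\cdot,y)=\sigma*A\omega(\cdot,y)$. Thus $T$ sends a point mass at $z$ to the neuron $\sigma(t-\pi_yz)$, and $\partial_t^rT\omega=A\omega$.

The Fourier transform of $A\omega$ in $t$ is $\widehat\omega(\xi_1,\xi_1y)$. Consequently, if $\omega$ has compact support and $A\omega$ is smooth on $\mathbb R\times D$, then

$$\widehat\omega\text{ decreases rapidly in }\mathsf C(D')=\{(\xi_1,\xi_1y):\xi_1\ne0,\ y\in D'\}\text{ for each }D'\Subset D. \tag{5.4}$$

**LEMMA 3.** There are a measure $\mathcal E$ on $\mathbb H$ of mass at most $\alpha^2$, independent of $\lambda$, and a distribution $\mu$ in each chart, with the following properties.

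(a) Let finitely many smooth functions $\chi_l$, each compactly supported in some chart, sum to $1$ on the hyperplanes meeting $\Omega'$. Then $R-\sum_lT(\chi_l\mu)$ agrees on $\Omega'$ with an element of $\mathcal P$.

(b) For $\chi\in C_c^\infty(W)$, the function $A(\chi\mu)$ is smooth on $\mathbb R\times D$, and

$$\int_{D_1}\Big(\int_I|A(\chi\mu)|^\gamma f^{\gamma/2}dt\Big)^{2r+1}dy\le K_r^{-2}\,\nu(\operatorname{supp}\chi)^{2r}\int\chi^2d\mathcal E. \tag{5.5}$$

**PROOF.** *Step 1: the limit of the weights.* With $S_H$ the surface measure on $H$, we have $\nabla^rg_n=\sum_ic_i\theta_i^{\otimes r}S_{H_i}$ in $\Omega$. By Appendix A, the tensor-valued measures

$$\vec\mu_n=\sum_ic_i\theta_i^{\otimes r}[H_i]$$

are bounded in $\mathcal D'(\mathbb H)$. We may therefore assume that they converge.

In a chart, write the neurons with $H_i\in W$ as $T\mu_n$ modulo $\mathcal P$. Then $\vec\mu_n$ is $\mu_n$ times a fixed smooth non-vanishing tensor, so $\mu_n\to\mu$ in $\mathcal D'(W)$. On $\Omega'$ we have $\nabla^rg_n=\sum_l\nabla^rT(\chi_l\mu_n)$. Passing to the limit proves (a).

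*Step 2: the error measure.* We may assume that $n^r(R-g_n)$ converges weakly in $L^2$. Choose $\tilde e_n\in C_c^\infty(\Omega)$ tending in $L^2$ to this weak limit, so slowly that $\|\tilde e_n\|_{H^r}=o(n^r)$. Put $R_n=R-n^{-r}\tilde e_n$ and $e_n=R_n-g_n$. Then

$$R_n\to R\ \text{ in }H^r,\qquad n^re_n\rightharpoonup0,\qquad\limsup n^r\|e_n\|\le\alpha.$$

By Tartar (1990) and Gérard (1991), a subsequence of $n^re_n$ has a defect measure $\mathsf m\ge0$ on $\Omega\times S^{d-1}$. Its defining property gives

$$n^{2r}\int|Pe_n|^2f\,dx\to\int|\mathsf p|^2f\,d\mathsf m \tag{5.6}$$

for every classical pseudodifferential operator $P$ of order zero, with principal symbol $\mathsf p$ and kernel compactly supported in $\Omega\times\Omega$. Let $H(x,\xi)$ be the hyperplane through $x$ normal to $\xi$. Define $\mathcal E$ as the image of $f\mathsf m$ under $(x,\xi)\mapsto H(x,\xi)$. Taking multiplications by cut-off functions in (5.6) shows that its mass is at most $\alpha^2$.

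*Step 3: isolating a group of neurons.* Choose $\phi,\phi_1\in C_c^\infty(\Omega)$ such that $0\le\phi\le1$, $\phi=1$ on $I\times D$, and $\phi_1=1$ near $\operatorname{supp}\phi$. Take an even $\zeta_0\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. Let $P_0$ have the symbol

$$\phi(x)\,\chi(H(x,\xi))\,(1-\zeta_0(|\xi|)),$$

and put $P=P_0\phi_1$. For $H=\{\theta\cdot x=b\}$ we have $S_H=(2\pi)^{-1}\int e^{i\tau(\theta\cdot x-b)}d\tau$. Since $H(x,\theta)=H$ for $x\in H$,

$$P_0S_H=\phi\,\chi(H)S_H-\phi(x)\chi(H(x,\theta))\,\check\zeta_0(\theta\cdot x-b).$$

The kernel of $P_0(1-\phi_1)$ is smooth and rapidly decreasing. Hence $\phi\chi(H)S_H-PS_H$ is a smooth function of $(x,H)$. It vanishes when $H$ misses $\operatorname{supp}\phi_1$, so it has compact support in $\Omega\times\mathbb H$. Summing over the neurons, with $g_n^\chi=T(\chi\mu_n)$, we obtain

$$\phi\,\partial_t^rg_n^\chi=P\partial_t^rg_n+k_n,$$

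where $k_n$ converges in $C^\infty$ by Step 1.

On the support of the symbol of $P$, the frequency dual to $t$ is comparable to $|\xi|$. Dividing principal symbols successively by the symbol of $\partial_t^r$ therefore gives

$$P\partial_t^r=\partial_t^rP_1+P_2.$$

Here $P_1,P_2$ have order zero and compactly supported kernels, and $P_1$ has the principal symbol of $P$ (for the calculus, see Hörmander, 1985, Section 18.1). Thus on $I\times D$

$$\partial_t^r(g_n^\chi+P_1e_n)=P\partial_t^rR_n-P_2e_n+k_n. \tag{5.7}$$

The right side converges in $L^2$ to a smooth function. The left side converges to $A(\chi\mu)$ in distributions. Together with (5.3), this proves the smoothness in (b).

Along a further subsequence, (5.7) converges in $L^2(I)$ for almost every $y$. For each $y$, the function $g_n^\chi(\cdot,y)$ is a spline with at most $n\nu_n(\operatorname{supp}\chi)$ knots. Apply Lemma 1 with $v_n=g_n^\chi+P_1e_n$ and any $\beta>\nu(\operatorname{supp}\chi)$. Integration in $y$, Fatou's lemma and (5.6) give (5.5). ∎

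### 5.3. Concentration on Curves

Put $\kappa=\nu+\mathcal E$, and consider the upper density $\limsup_{\varrho\to0}\kappa(B(z,\varrho))/\varrho$. The set where it is infinite has zero length. The set where it is positive and finite has $\sigma$-finite length, and $\kappa\ll\mathcal H^1$ there. The latter set splits into a countably rectifiable part $\Gamma$ and a purely unrectifiable part (Mattila, 1995, Theorems 6.9 and 15.6).

The Besicovitch–Federer theorem states that a purely unrectifiable Borel set of finite length projects to a null set on almost every line (Mattila, 1995, Theorem 18.1). We thus obtain a Borel partition

$$\mathbb H=\Gamma\cup Z_0\cup Z_1,$$

where $\kappa$ has density zero on $Z_0$, and in every chart $\pi_y(Z_1\cap W)$ is null for almost all $y$. These properties do not depend on the coordinates. Write $\kappa_\Gamma=\kappa|_\Gamma$.

Fix an even real Schwartz function $\eta$ such that $\widehat\eta$ is supported in the unit ball and equals $1$ near $0$. Put $\eta_{z,\delta}=\eta((\cdot-z)/\delta)$. Poisson summation gives $\sum_{z\in\delta\mathbb Z^d}\eta_{z,\delta}=1$.

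In Lemmas 4–6 the constants $C$ may depend on the chart, but not on the cut-off functions. Terms $O(\delta^\infty)$ are bounded by a multiple of every power of $\delta$, and may depend on the cut-off functions.

**LEMMA 4.** For $\chi\in C_c^\infty(W)$, uniformly in $z\in\mathbb R^d$ and $\delta\le1$,

$$|\mu(\chi\eta_{z,\delta})|\le C\delta\Big(\delta^{-1}\int|\chi\eta_{z,\delta}|^\gamma d\kappa_\Gamma\Big)^{1/\gamma}+O(\delta^\infty). \tag{5.8}$$

**PROOF.** For distributions of the form $\omega=\chi\mu$ define

$$Q(\omega)=\Big(\int_{D_1}\Big(\int|A\omega|^\gamma dt\Big)^{2/\gamma}dy\Big)^{\gamma/2},\qquad M(\omega)=\Big(\int_{D_1}\Big(\int|A\omega|\,dt\Big)^2dy\Big)^{1/2}.$$

Both are subadditive. Also $Q\le CM^\gamma$ and $|\omega(1)|\le CM(\omega)$. By (5.5), $Q(\chi\mu)\le C\|\chi\|_\infty^\gamma\kappa(\operatorname{supp}\chi)$. Applying this to finer and finer partitions of unity of bounded overlap yields

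$$Q(\chi\mu)\le C\int|\chi|^\gamma d\kappa. \tag{5.9}$$

*Step 1: a reverse Hölder inequality.* Let $v=A(\eta_{z,\delta}\omega)(\cdot,y)$ with $y\in D_1$. Multiplication by $\eta_{z,\delta}$ convolves $\widehat\omega$ with a function of fixed $L^1$ norm supported in $|\xi|\le1/\delta$. By (5.4), $\widehat v$ therefore decreases rapidly for $|\xi_1|\ge C/\delta$, uniformly in $y,z,\delta$. It follows that

$$\|v\|_\infty\le C\delta^{-1}\|v\|_1+O(\delta^\infty).$$

Combine this with $\|v\|_1\le\|v\|_\infty^{1-\gamma}\int|v|^\gamma$ and integrate in $y$. The result is

$$M(\eta_{z,\delta}\omega)\le C\delta\big(Q(\eta_{z,\delta}\omega)/\delta\big)^{1/\gamma}+O(\delta^\infty). \tag{5.10}$$

It remains to replace $\kappa$ by $\kappa_\Gamma$ in (5.9).

*Step 2: removing $Z_0$.* Let $Z\subset Z_0\cap W$ be a compact set on which $\kappa(B(z,\varrho))/\varrho\to0$ uniformly. Fix $L>0$. Let $\vartheta$ be the sum of $\eta_{z,\delta}$ over the $O(\delta^{-d})$ points of $\delta\mathbb Z^d$ within distance $L\delta$ of $Z$.

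For these points, the numbers $\kappa_z=\int|\chi\eta_{z,\delta}|^\gamma d\kappa$ have a bounded sum and are uniformly $o(\delta)$. Since $\gamma<1$, (5.9) and (5.10) give

$$M(\vartheta\omega)\le C\sum_z\kappa_z(\kappa_z/\delta)^{1/\gamma-1}+O(\delta^\infty)\to0\qquad(\delta\to0).$$

On the other hand, $|1-\vartheta|\le C$ everywhere, and $|1-\vartheta|\le C/L$ on $Z$. Apply (5.9) to $(1-\vartheta)\chi$, let $\delta\to0$, and then let $L\to\infty$. This gives $Q(\chi\mu)\le C\int_{W\setminus Z}|\chi|^\gamma d\kappa$. By Egorov's theorem, $Z$ can be replaced by $Z_0$.

*Step 3: removing $Z_1$.* Let $Z\subset Z_1\cap W$ be compact. Take smooth functions $0\le\vartheta_j\le1$, equal to $1$ near $Z$, whose supports shrink to $Z$. If $t\notin\pi_yZ$, then $A((1-\vartheta_j)\omega)(t,y)=A\omega(t,y)$ for large $j$. This covers almost every $(t,y)$. Fatou's lemma and Step 2 give

$$Q(\omega)\le\liminf_jQ((1-\vartheta_j)\omega)\le C\int_{W\setminus(Z_0\cup Z)}|\chi|^\gamma d\kappa.$$

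Exhausting $Z_1$ by compact sets finishes the proof. ∎

### 5.4. Return to Modules

For $z_0\in W$ and $0<\varrho\le1$ define a rescaling of distributions by

$$(\mathcal D_\varrho\omega)(\varphi)=\varrho\,\omega\big(\varphi(z_0+\varrho\,\cdot)\big).$$

For functions this reads $\mathcal D_\varrho\psi(z)=\varrho^{1-d}\psi((z-z_0)/\varrho)$. The next lemma is proved in Appendix B.

**LEMMA 5.** There are $c_0>0$ and a continuous norm $\|\cdot\|_*$ on the Schwartz space $\mathcal S$ such that the following hold for real $\psi\in\mathcal S$.

(a) If $\widehat\psi$ is supported in $|\xi|\le1/\delta$ and $h=c_0\delta$, then

$$\Lambda'(T\psi)\le C\sum_{u\in h\mathbb Z^{d-1}}\int|h^{d-1}\psi(a,u)|^\gamma da.$$

(b) $\Lambda'(T\mathcal D_\varrho\psi)\le C\varrho\|\psi\|_*^\gamma$.

(c) Let $\omega$ have compact support in $W$, let $\widehat\psi=\widehat\omega$ on $\mathsf C(D_1)$, and let $\rho\in C_c^\infty(W)$. Then

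$$\Lambda'(T\omega)\le\Lambda'(T\psi)+C\|(1-\rho)\psi\|_*^\gamma.$$

Fix a smooth, real, even function $\zeta$ equal to $1$ on $\mathsf C(D_1)$. We require that, for large $|\xi|$, it is homogeneous of degree zero and supported in $\mathsf C(D_2)$ for some $D_2\Subset D$. Applying (5.4) to $\chi\mu$ times monomials shows that $\zeta\widehat{\chi\mu}\in\mathcal S$.

We first bound the cost of any part of the limit network up to a constant.

**LEMMA 6.** For $\chi\in C_c^\infty(W)$ we have $\Lambda'(T(\chi\mu))\le C\int|\chi|^\gamma d\kappa_\Gamma$.

**PROOF.** Put $\omega=\chi\mu$ and define

$$\widehat\psi_\delta=\widehat\eta(\delta\,\cdot)\,\widehat\omega,\qquad\widehat\varphi_\delta=(1-\widehat\eta(\delta\,\cdot))\,\zeta\widehat\omega.$$

Their sum equals $\widehat\omega$ on $\mathsf C(D_1)$. Take $\rho\in C_c^\infty(W)$ equal to $1$ near $\operatorname{supp}\omega$. Both $\varphi_\delta$ and $(1-\rho)\psi_\delta$ are $O(\delta^\infty)$ in $\mathcal S$. By Lemma 5(b) and (c),

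$$\Lambda'(T\omega)\le\Lambda'(T\psi_\delta)+o(1).$$

Since $\psi_\delta(z)=\delta^{-d}\omega(\eta_{z,\delta})$, Lemma 5(a) and (5.8), used for $z\in W$, bound the right side by

$$\frac C\delta\int|\chi|^\gamma\Big(\sum_u\int|\eta_{(a,u),\delta}|^\gamma da\Big)d\kappa_\Gamma+o(1).$$

The bracket is at most $C\delta$. Let $\delta\to0$. ∎

Near a typical point of $\Gamma$ the constant can be made exact. Let $\Gamma_\lambda$ be the set of points of $\Gamma$ at which the tangent pencil exists and its axis misses $\Omega'$.

**LEMMA 7.** Let $0<\varepsilon<1$. For $\kappa_\Gamma$-almost every $z_0\in W$ there are arbitrarily small closed balls $B$ centred at $z_0$, and smooth functions $0\le\chi_B\le1$ supported inside them, such that $\kappa_\Gamma(B\cap\{\chi_B<1\})\le\varepsilon\kappa_\Gamma(B)$ and

$$\Lambda'(T(\chi_B\mu))\le\big(K_r^{-2}\nu(B)^{2r}\mathcal E(B)\big)^{1/(2r+1)}+\varepsilon\kappa_\Gamma(B). \tag{5.11}$$

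If $z_0\notin\Gamma_\lambda$, the first term on the right can be omitted.

**PROOF.** A rectifiable measure has a tangent line almost everywhere (Ambrosio *et al.*, 2000, Theorem 2.83). We may thus assume that $\kappa_\varrho=\mathcal D_\varrho^{-1}(\kappa_\Gamma|_W)$ tends vaguely to a positive multiple of length on a line $\mathbb Re$, $|e|=1$. We may also assume $\kappa_\varrho(B(0,L))\le CL$ for all $L$. Constants may now depend on $z_0$.

Take a smooth $0\le\chi\le1$, supported in the open unit ball and equal to $1$ on $B(0,1-\varepsilon/2)$. Put $B=\overline B(z_0,\varrho)$ and $\chi_B=\chi((\cdot-z_0)/\varrho)$. For small $\varrho$ the first assertion holds and $\kappa_\Gamma(B)\ge c\varrho$. It suffices to prove (5.11), along a sequence $\varrho\to0$, with $o(\varrho)$ as the last term.

*Step 1: the blow-up is a uniform line.* Take $\rho\in C_c^\infty(W)$ equal to $1$ near $z_0$, and put $\omega_\varrho=\mathcal D_\varrho^{-1}(\rho\mu)$. By (5.8) at scale $\varrho\delta$,

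$$|\omega_\varrho(\eta_{z,\delta})|\le C\delta\Big(\delta^{-1}\int|\eta_{z,\delta}|^\gamma d\kappa_\varrho\Big)^{1/\gamma}+C\varrho,\qquad\delta\le1.$$

The right side is at most $C((1+|z|)/\delta)^{1/\gamma}$. The Littlewood–Paley pieces of $\omega_\varrho$ thus have uniform polynomial bounds, so the family is bounded in $\mathcal S'$. Pass to a limit $\omega_0$. It satisfies

$$|\omega_0(\eta_{z,\delta})|\le C\delta\,\big(1+\operatorname{dist}(z,\mathbb Re)/\delta\big)^{-d}.$$

Letting $\delta\to0$ gives $|\omega_0(\varphi)|\le C\int|\varphi(\tau e)|\,d\tau$ for test functions $\varphi$. Hence $\omega_0$ is a measure on $\mathbb Re$ with a bounded density $c_*(\tau)$.

By (5.4), for every $k$ and $D'\Subset D$,

$$|\widehat\omega_\varrho(\xi)|\le C_k\varrho^{k-1}|\xi|^{-k}\quad\text{on }\mathsf C(D'). \tag{5.12}$$

So $\widehat\omega_0(\xi)=\widehat c_*(\xi\cdot e)$ vanishes on the open cone $\mathsf C(D)$. The image of this cone under $\xi\mapsto\xi\cdot e$ contains $\mathbb R\setminus\{0\}$, and therefore $c_*$ is constant.

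If $\pi_ye=0$ for some $y\in D$, the image also contains $0$, and then $c_*=0$. By (5.3), this happens whenever $z_0\notin\Gamma_\lambda$. If $c_*\ne0$, we may assume $\pi_ye>0$ on $D$.

*Step 2: the remainder has negligible cost.* The functions $\widehat{\chi\omega_\varrho}$ and their derivatives decrease rapidly in $\mathsf C(D_2)$, uniformly in $\varrho$. To see this, split the convolution $\widehat\chi*\widehat\omega_\varrho$ at $\xi$ by a smooth cut-off to a ball of radius $c|\xi|$ about $\xi$. Use (5.12) inside the ball and boundedness in $\mathcal S'$ outside it.

These functions also converge locally, with all derivatives. Consequently, the functions $\psi_\varrho$ defined by

$$\widehat\psi_\varrho=\zeta\,\big(\widehat{\chi\omega_\varrho}-\widehat{\chi\omega_0}\big)$$

tend to zero in $\mathcal S$, and $(1-\rho)\mathcal D_\varrho\psi_\varrho=O(\varrho^\infty)$ in $\mathcal S$. Lemma 5(b) and (c) give

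$$\Lambda'(T(\chi_B\mu))\le\Lambda'(F_\varrho)+o(\varrho),\qquad F_\varrho=c_*\int\chi(\tau e/\varrho)\,\sigma(p-\tau q_0)\,d\tau, \tag{5.13}$$

where $p=t-\pi_yz_0$ and $q_0=\pi_ye$. This proves the lemma if $c_*=0$. It also does so if $H_{z_0}$ misses $\overline{\Omega'}$, since then $F_\varrho\in\mathcal P$ on $\Omega'$ for small $\varrho$.

*Step 3: the main term is a module.* In the remaining case, $(p,q_0)$ maps $\overline{\Omega'}$ onto a compact convex set that omits the origin. Some linear combination $q$ of $p$ and $q_0$ is therefore positive on $\overline{\Omega'}$. Since $q_0>0$ on $\overline{\Omega'}\cap\{p=0\}$, we can normalize it to $q=q_0+c_1p$. The identity

$$p-\tau q_0=(1+c_1\tau)\Big(p-\frac{\tau}{1+c_1\tau}\,q\Big)$$

shows that $F_\varrho$ is a module on $\Omega'$ with input map $p/q$, for small $\varrho$. Compute its weight $w$ by the substitution $t=\pi_y(z_0+\tau e)$. With (5.3) and $|\tau|\le\varrho$, this gives $c(F_\varrho)\le\varrho\,\Xi+o(\varrho)$, where

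$$\Xi=\int|c_*\chi(\tau e)|^\gamma d\tau\ \Big(\int_{D_1}(\pi_ye)^{2r-1}f(\pi_yz_0,y)\,dy\Big)^{1/(2r+1)}.$$

On the other hand, $A(\chi_B\mu)(\pi_yz_0+\varrho t,y)=A(\chi\omega_\varrho)(t,y)$. By Step 2 this converges uniformly on $\mathbb R\times D_1$ to $c_*\chi(te/\pi_ye)/\pi_ye$, with supports bounded in $t$. Since $(1-\gamma)(2r+1)=2r-1$, the left side of (5.5) for $\chi_B$ equals $(\varrho\,\Xi+o(\varrho))^{2r+1}$. Now (5.5) and (5.13) give (5.11). ∎

### 5.5. Proof of Theorem 2

Cover the compact set of hyperplanes meeting $\overline{\Omega'}$ by finitely many charts $W_l$. Choose $\rho_l\in C_c^\infty(W_l)$, with $0\le\rho_l\le1$, whose sum is $1$ on that set. Given $\varepsilon>0$, take an open set $O\supset\Gamma_\lambda$ with $\nu(O)\le\nu(\Gamma_\lambda)+\varepsilon$.

Apply the Vitali covering theorem for Radon measures (Mattila, 1995, Theorem 2.8) in each chart in turn, avoiding the balls already chosen. We obtain finitely many disjoint balls $B_i$ from Lemma 7 that leave uncovered a $\kappa_\Gamma$-mass of at most $\varepsilon$ in each chart. The balls centred in $\Gamma_\lambda$ are chosen inside $O$.

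By Lemma 3(a), modulo $\mathcal P$,

$$R=\sum_iT(\chi_{B_i}\mu)+\sum_lT\Big(\rho_l\big(1-\sum_i\chi_{B_i}\big)\mu\Big)\qquad\text{on }\Omega'.$$

By Lemma 6 the second sum has cost at most $C\varepsilon$, with $C$ independent of the balls. To the first sum apply Lemma 7 and Hölder's inequality. Letting $\varepsilon\to0$, we get

$$\Lambda'(R)\le\big(K_r^{-2}\,\nu(\Gamma_\lambda)^{2r}\alpha^2\big)^{1/(2r+1)}.$$

Now let $\lambda\uparrow1$. Dilation carries modules on $\Omega'$ to modules on $\Omega$. Since $f$ is uniformly continuous and positive, $\Lambda(R(\lambda\,\cdot))\le(1+o(1))\Lambda'(R)$. By (4.4), $\Lambda(R-R(\lambda\,\cdot))\to0$. The sets $\Gamma_\lambda$ decrease to a set on which $\nu$ is modular. This proves (5.1) for smooth $R$.

Finally, let $R\in H^s(\Omega)$ and take $R'\in C^\infty(\overline\Omega)$ with $\|R-R'\|_{H^s}\le\varepsilon^{r+1}$. By (4.4), adding at most $\varepsilon n$ neurons to $g_n$ gives networks that approximate $R'$ within $(\alpha+C\varepsilon)n^{-r}$ for large $n$. The modular mass of their limiting distribution is at most $\beta(\nu)+\varepsilon$. Apply the smooth case, use $\Lambda(R)\le\Lambda(R')+\Lambda(R-R')$, and let $\varepsilon\to0$. ∎

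## 6. COMPLEXITY SELECTION

**COROLLARY 1.** Let Assumptions 1–3 hold and let $R\notin\mathcal P$. The least size of a network with mean square error at most $\varepsilon$ satisfies

$$n_{\min}(\varepsilon)\sim\big(K_r^2\Lambda(R)^{2r+1}/\varepsilon\big)^{1/(2r)}\qquad(\varepsilon\to0).$$

This is immediate from (5.2). For perceptrons it reads $n_{\min}\sim(\Lambda^3/12\varepsilon)^{1/2}$, and for ReLU networks $n_{\min}\sim(\Lambda^5/720\varepsilon)^{1/4}$.

The proof of Theorem 1 shows how to spend these neurons. One chooses an expansion of nearly least cost, gives each leading module a share proportional to its cost, and places its thresholds with the density (4.5).

**COROLLARY 2.** Let Assumptions 1–3 hold and let $R\notin\mathcal P$. Draw the pairs $(\theta_i,b_i)$ independently from a fixed distribution with a density on $S^{d-1}\times\mathbb R$. Then, almost surely, $n^r\|R-g_n\|\to\infty$ for every choice of the output weights.

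**PROOF.** Almost surely $\nu_n$ tends to a measure that gives zero mass to curves. Thus $\beta(\nu)=0$, and (5.1) excludes a bounded subsequence. ∎

*Remark 2.* The constant also applies to training from $N$ measurements. Let $n=n(N)\to\infty$, and let $R_N$ be any estimate with $n^r\|R_N-R\|\to0$ in probability. Fit to it a network $g$ of size $n$ with $\|R_N-g\|\le E_n(R_N)+o(n^{-r})$. Then

$$E_n(R)\le\|R-g\|\le E_n(R)+2\|R_N-R\|+o(n^{-r}).$$

Hence $n^r\|R-g\|$ tends in probability to the constant in (5.2), and no training rule for networks of that size does better.

## 7. EXAMPLES

For a module, $\nabla^rF=q^{r-1}\Phi^{(r)}(\ell)(\nabla\ell)^{\otimes r}$. The co-area formula gives $\|\nabla^rF\|_{L^1}\le CV(F)$, so modular expansions can be differentiated $r$ times term by term in $L^1$.

*Example 1: ReLU networks and the Hessian.* Let $r=2$ and $\bar w=\sup_H\int_{H\cap\Omega}f\,dS_H$. The Hessian of a module has rank at most one. By the co-area formula and Hölder's inequality,

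$$\int_\Omega\operatorname{tr}|\nabla^2F|^{2/5}f=\int|\Phi''(\tau)|^{2/5}\int_{\ell=\tau}\Big(\frac{q^2}{|\nabla\ell|}\Big)^{1/5}f\,dS\,d\tau\le\bar w^{4/5}c(F).$$

The matrix functional $\operatorname{tr}|\cdot|^{2/5}$ is subadditive (Rotfel'd, 1967). Theorem 3 therefore gives, under Assumptions 1–3,

$$\lim n^2E_n(R)\ge\frac1{\sqrt{720}\,\bar w^2}\Big(\int_\Omega\operatorname{tr}|\nabla^2R|^{2/5}f\Big)^{5/2}.$$

For the uniform input on the unit cube, $\bar w=\sqrt2$ (Ball, 1986). If in addition $R=\sum_iR_i(x_i)$, the coordinate modules give an upper bound, and

$$\frac12\ \le\ \frac{\sqrt{720}\,\lim n^2E_n(R)}{\big(\sum_i\int_0^1|R_i''|^{2/5}\big)^{5/2}}\ \le\ 1$$

for non-affine $R$, in every dimension. Thus no arrangement of ReLU neurons saves asymptotically more than a factor $\sqrt2$ in size over one module per input. For $R=|x|^2/2$ the constant is within a factor two of $d^{5/2}/\sqrt{720}$.

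*Example 2: affine input maps are not enough.* Let $r=1$, $\Omega=\{1<x_2<2,\ 0<x_1<x_2\}$, $f=2/3$ and $R=x_1/x_2$. Then $R$ is itself a module of cost $1$. Consider the subadditive functional

$$\mathcal J(F)=\int_\Omega|x_2\,\partial_1F|^{2/3}dx,\qquad\mathcal J(R)=\tfrac32.$$

Modules that depend only on $x_2$ have $\mathcal J=0$. For any other module, write the level lines as $x_1=X(\tau,x_2)$, $x_2\in D_\tau$, and put $v=|\partial_\tau X|$. Then $w(\tau)=\frac23\int_{D_\tau}v\,dx_2$, and Hölder's inequality gives

$$\mathcal J(F)=\int|\Phi'(\tau)|^{2/3}\int_{D_\tau}v^{1/3}x_2^{2/3}dx_2\,d\tau\le\tfrac32\,c(F).$$

Hence $\Lambda(R)=1$ and $nE_n(R)\to1/\sqrt{12}$.

For an affine input map, $v$ is constant. The Hölder factor $(3/2)^{2/3}>1.310$ can then be replaced by

$$\max_{D_\tau\subset[1,2]}|D_\tau|^{-1/3}\int_{D_\tau}x_2^{2/3}dx_2=\tfrac35(2^{5/3}-1)<1.305.$$

Every expansion into modules with affine input maps therefore costs more than $1.003$. The denominators in (4.1) are needed for (5.2) to hold.

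## 8. CONCLUSIONS

For sufficiently smooth non-linearities, and continuous positive input densities on bounded convex domains, we have established the following:

1. The best error of a shallow perceptron or ReLU-power network with unrestricted weights has an exact asymptotic constant, given by (4.3) and (5.2).
2. Parallel connections of one-dimensional modules with suitable resolutions come arbitrarily close to this constant.
3. For $R\notin\mathcal P$, every asymptotically optimal sequence of networks becomes modular in the limit. If only a fraction $\beta$ of the neurons does so, the error is asymptotically at least $\beta^{-r}$ times the optimum.

The results have three limitations:

1. The constant is the value of a non-convex variational problem, for which we give no general algorithm.
2. The proof uses compactness and gives no speed of convergence in (5.2).
3. The smoothness threshold in Assumption 3 has not been optimized.

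## APPENDIX A. COMPACTNESS WITH UNRESTRICTED WEIGHTS

**LEMMA.** Let $R\in C^\infty(\overline\Omega)$, and let $g_n$ have at most $2n$ neurons and satisfy $\|R-g_n\|\le Cn^{-r}$. Then $\vec\mu_n$ is bounded in $\mathcal D'(\mathbb H)$.

**PROOF.** *Step 1: an interior estimate.* If $\Delta^mv=0$ in $B(x,\varrho)$ and $\varrho\le1$, then

$$|v(x)|+|\nabla v(x)|\le C(m^2/\varrho)^{d+1}\|v\|_{L^1(B(x,\varrho))}. \tag{A.1}$$

Indeed, by Pizzetti's mean value formula, the mean of $\partial_jv$ over $B(x,\tau)$ is a polynomial $G(\tau)$ of degree at most $2m$, with $G(0)=\partial_jv(x)$. By the divergence theorem, $\int_0^\varrho|G|\tau^dd\tau\le C\|v\|_{L^1}$. By Markov's inequality for polynomials, $|G|\ge\frac12\max_{[0,\varrho]}|G|$ on an interval of length $\varrho/(16m^2)$. This bounds $G(0)$. The same argument applies to the means of $v$ itself.

*Step 2: polynomial weights in the direction.* Fix $x_0\in\Omega$ and balls $B(a)=B(x_0,a\varrho_0)$, with $\varrho_0\le1$ and $B(2)\Subset\Omega$. Take $\phi\in C_c^\infty(\Omega)$ equal to $1$ on $B(2)$.

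Let $Y$ be a homogeneous polynomial of degree $2m\ge2$ with $|Y|\le1$ on the unit sphere. Let $\mathsf Y$ be the Fourier multiplier $Y(\xi/|\xi|)$. For a unit vector $e$ put

$$g^Y=\sum_ic_iY(\theta_i)\,\sigma(\theta_i\cdot x-b_i),\qquad v_0=g^Y-\mathsf Y(\phi g_n),\qquad v=\partial_e^rv_0.$$

We have $\Delta^mg^Y=Y(\partial)(g_n-\Pi)$ and $\Delta^m\mathsf Y=Y(\partial)$. Hence $\Delta^mv_0\in\mathcal P$ in $B(2)$. So $v_0$ is smooth there and $\Delta^mv=0$.

Put $X(a)=\|v\|_{L^1(B(a))}$ and take $1\le a<a'\le3/2$. By (A.1), on $B((a+a')/2)$,

$$|v|+|\nabla v|\le KX(a'),\qquad K=C\big(m^2/(a'-a)\big)^{d+1}.$$

Let $\mathsf D$ be the $r$-th difference in direction $e$ with step $h=c/(nK)$, where $c$ is a small constant. On $B(a)$ we have three facts:

- $|v-h^{-r}\mathsf Dv_0|\le rhKX(a')$.
- $\mathsf Dg^Y=0$ outside a set of measure at most $Cnh$, since $g^Y$ is in $\mathcal P$ between the hyperplanes.
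- $\|\mathsf D\mathsf Y(\phi g_n)\|_2\le Ch^r\|\phi R\|_{H^r}+2^r\|\phi(R-g_n)\|_2\le C(h^r+n^{-r})$.

On the exceptional set use $|v|\le KX(a')$. For small $c$ these facts give

$$X(a)\le CnhK\,X(a')+C\big(1+(nh)^{-r}\big)\le\tfrac12X(a')+CK^r.$$

Iterate along radii that increase geometrically to $3/2$, with ratio close enough to $1$ for the resulting series to converge. Since $X(3/2)<\infty$, we obtain $X(1)\le Cm^{2r(d+1)}$, with $C$ independent of $n$ and $Y$. Thus, for $\varphi\in C_c^\infty(B(1))$,

$$\Big|\sum_ic_i(\theta_i\cdot e)^rY(\theta_i)\int\varphi\,dS_{H_i}\Big|=|\langle\partial_e^rg^Y,\varphi\rangle|\le Cm^{2r(d+1)}\|\varphi\|_{C^r}. \tag{A.2}$$

*Step 3: general test functions.* Given $H_0\in\mathbb H$, choose $x_0\in H_0\cap\Omega$ and $\varphi\ge0$ with $\varphi(x_0)>0$. For smooth $\chi$ supported in a small neighbourhood of $H_0$ put

$$\Psi(x,\theta)=\varphi(x)\,\chi(H(x,\theta))\Big/\int\varphi\,dS_{H(x,\theta)}.$$

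This function is smooth and even in $\theta$, and $\int\Psi(\cdot,\theta_i)\,dS_{H_i}=\chi(H_i)$. Expand it in spherical harmonics of even degree, writing the constant harmonic as $|\theta|^2$. The coefficients decrease rapidly in $C^r$, so the bounds (A.2) can be summed. For a fixed $k$ this gives

$$\Big|\sum_ic_i(\theta_i\cdot e)^r\chi(H_i)\Big|\le C\|\chi\|_{C^k}.$$

Polarization in $e$ and a partition of unity finish the proof. ∎

## APPENDIX B. PROOF OF LEMMA 5

(a) Take $c_0=1/(1+\sup_\Omega|y|)$. Poisson summation in $u$ gives

$$\sum_{u\in h\mathbb Z^{d-1}}h^{d-1}\int\psi(a,u)e^{-i\xi_1(a+u\cdot y)}da=\sum_{k\in\mathbb Z^{d-1}}\widehat\psi(\xi_1,\xi_1y+2\pi k/h).$$

For $|y|\le\sup_\Omega|y|$ only the term $k=0$ can be non-zero. Hence on $\Omega'$

$$T\psi=\sum_uh^{d-1}\int\psi(a,u)\,\sigma(t-u\cdot y-a)\,da.$$

Each term is a module with input map $t-u\cdot y$, with $\Phi^{(r)}=h^{d-1}\psi(\cdot,u)$, and with $w\le C$. Its variation is at most $C(1+|u|)^{r-1}h^{d-1}\int|\psi(a,u)|\,da$. The rapid decay of $\psi$ makes the series a modular expansion, with the stated cost.

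(b) Make a Littlewood–Paley decomposition $\psi=\sum_{j\ge0}\psi_j$, with $\widehat\psi_j$ supported in $|\xi|\le2^j$. For any fixed $k$ and a suitable norm,

$$|\psi_j(z)|\le C\|\psi\|_*2^{-jk}(1+|z|)^{-k}.$$

Apply (a) to $\mathcal D_\varrho\psi_j$ with $\delta=2^{-j}\varrho$. For large $k$ the cost is at most $C\varrho\|\psi\|_*^\gamma2^{j(d-1)(1-\gamma)-jk\gamma}$, which is summable in $j$. For large $k$ the same decay makes the uniform norms of all these modules summable, and also the powers $V^{1/(r+1)}$. Together they form a modular expansion of $T\mathcal D_\varrho\psi$.

(c) The difference $T\psi-T\omega$ vanishes on $\mathbb R\times D_1$. By (5.3), every other point of $\overline{\Omega'}$ has a neighbourhood on which $t-\pi_yz$ has one sign for all $z\in\overline W$. There $T(\rho\psi-\omega)$ is either zero or the pairing of $\rho\psi-\omega$ with $(t-\pi_yz)^{r-1}/(r-1)!$.

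The smooth function $\widehat\psi-\widehat\omega$ vanishes on an open cone with vertex $0$, so all moments of $\psi-\omega$ vanish. In the pairing we may therefore replace $\rho\psi-\omega$ by $-(1-\rho)\psi$. Since

$$T\psi-T\omega=T((1-\rho)\psi)+T(\rho\psi-\omega),$$

it follows that $\|T\psi-T\omega\|_{H^s(\Omega')}\le C\|(1-\rho)\psi\|_*$. Now apply (4.4). ∎
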